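# HOW FAR CAN THE LIKELIHOOD ESTIMATORS OF THE FIRST AND SECOND ORDER TAIL PARAMETERS BE IMPROVED?

Claude

*Autonomous unpublished manuscript*

**Summary**

The tail index and the second order parameter of a heavy tail can be fitted jointly to the $k$ largest observations, by the censored likelihood of Peng & Qi (2004) or by the exponential regression of Feuerverger & Hall (1999). We study the mean squared errors of the consistent roots, truncated at $k$, for tails that are smooth functions of the second order term. Let $A$ denote the second order rate at the threshold. When $kA^2/\log k\to\infty$ and $kA^3\to0$, both fits exceed their asymptotic variance by the same term, of relative order $1/(kA^2)$. Explicit corrections reduce this term at every parameter value. For the two-term Pareto model we characterize all continuous bounds on this term that estimators based on the $k$ excesses can attain locally uniformly. In this sense our corrections cannot be improved. We also find the term that separates the two fits. For Burr and Fréchet distributions, and every intermediate $k$ with $kA^2/\log k\to\infty$, the censored likelihood estimator of the tail index eventually has the larger mean squared error.

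*Key words:* Admissibility, censored likelihood, Hardy inequality, mean squared error, second order parameter, tail index.

## 1. Introduction

Extrapolation into a heavy tail rests on an estimate of the tail index, computed from the $k$ largest of $n$ observations. The estimator of Hill (1975) becomes biased as $k$ grows. A standard remedy is to fit the leading departure from the Pareto law as well. Let $X_1,\dots,X_n$ be independent, with order statistics $X_{n,1}\le\dots\le X_{n,n}$ and with
$$1-F(x)=cx^{-\alpha}+dx^{-\beta}+o(x^{-\beta}),\qquad c>0,\quad d\ne0,\quad\beta>\alpha>0. \tag{1}$$
Put
$$r=\beta/\alpha-1,\qquad a_n=rdc^{-\beta/\alpha}(k/n)^r. \tag{2}$$
In the notation of Peng & Qi (2004), $a_n=-\alpha A(n/k)$.

Feuerverger & Hall (1999) and Beirlant et al. (1999) fitted $\alpha$ and $r$ by treating the scaled log-spacings as independent exponential variables. Peng & Qi (2004) instead maximized the censored likelihood of the first two terms of (1). With $ka_n^2\to\infty$ and a third order condition, they obtained joint asymptotic normality. Their variance for the tail index, $\alpha^2(1+r)^4/r^4$, equals that of Feuerverger & Hall. In their Remarks 2 and 3 they argued that the censored likelihood should nevertheless perform better, and that its estimator of $\beta$ may be regarded as efficient. Two questions remain. Can anything better be extracted from the same $k$ excesses? Which of the two fits is more accurate?

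The later work known to us concerns rates and leading constants. Drees (2001) sharpened the minimax bounds of Hall & Welsh (1984). Gomes & Martins (2002), Caeiro, Gomes & Pestana (2005) and Beirlant, Joossens & Segers (2009) lowered the variance by estimating second order quantities externally, typically from more order statistics. Zhou (2026) showed that the variance above is the efficient one in the local experiment with $r$ unknown, and derived bounds for confidence sets. Our two questions therefore turn on the next terms of the risk.

We work with smooth tails and with $ka_n^2/\log k\to\infty$. When also $ka_n^3\to0$, the next term has relative order $1/(ka_n^2)$, far larger than the order $1/k$ found in regular models. Theorem 1 computes this term and shows how to reduce it. Theorem 2, the main result, says exactly how far it can be reduced in the two-term model. Theorem 3 compares the two fits.

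For a fixed regular model, the corresponding theory is due to Efron (1975), Levit (1980, 1985), Bickel (1981) and Ghosh & Sinha (1981), among others. We take from Levit the link between risk improvements and positive solutions of a Schrödinger equation. The trigonometric correction on a bounded interval goes back to Levit and Bickel. Their theorems do not apply directly here, because the information matrix degenerates as $a_n\to0$.

Section 2 gives the estimators and results, and Section 3 evaluates the constants. The proofs are in the Appendix.

## 2. Methodology and main results

We assume that, for all large $x$,
$$1-F(x)=cx^{-\alpha}G(dc^{-1}x^{\alpha-\beta}),\qquad G\in C^\infty\text{ near }0,\quad G(0)=G'(0)=1. \tag{3}$$
The Burr, Fréchet and Student distributions satisfy (3). The case $G(w)=1+w$ is the *two-term model*. We also assume that
$$k\to\infty,\qquad k/n\to0,\qquad ka_n^2/\log k\to\infty. \tag{4}$$

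Given a large threshold $T=X_{n,n-k}$, the logarithms $Z_1,\dots,Z_k$ of the ratios $X_i/T>1$ are independent, with survival function
$$S(z)=e^{-\alpha z}\,\frac{G(ar^{-1}e^{-r\alpha z})}{G(a/r)},\qquad a=rdc^{-1}T^{\alpha-\beta}. \tag{5}$$
Let $p$ be its density, and let $p^0$ be the density in the two-term model. Put $Y_i=i\log(X_{n,n-i+1}/X_{n,n-i})$ and $h(u)=\alpha\exp(au^r)$. After the binomial factor is removed from the censored likelihood, the Peng–Qi (PQ) and Feuerverger–Hall (FH) criteria are, respectively,
$$\sum_{i=1}^k\log p^0(Z_i;\alpha,a,r)\qquad\text{and}\qquad\sum_{i=1}^k\{\log h(i/k)-h(i/k)Y_i\}. \tag{6}$$

These may have several stationary points, so we specify one. Let $(\bar\alpha,\bar a,\bar r)$ solve
$$\log\Big(\frac1{k\,j!}\sum_{i=1}^kZ_i^j\Big)=-j\log\alpha+\frac ar\{(1+r)^{-j}-1\},\qquad j=1,2,3. \tag{7}$$
This is a moment estimator in the spirit of Fraga Alves, Gomes & de Haan (2003). For either criterion, let $(\hat\alpha,\hat a,\hat r)$ be the stationary point nearest to it in the coordinates $(\alpha/(\bar\alpha\bar a),a/\bar a,r)$. Undefined estimates are set to 1. All estimates of $\alpha$ and $r$, including the corrected ones below, are truncated to $[0,k]$.

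We use the normalized risks
$$R_1(\hat\alpha)=kE(\hat\alpha/\alpha-1)^2,\qquad R_2(\hat r)=ka_n^2E(\hat r-r)^2.$$
Write $\lambda=1+r$, $\nu=1+2r$ and $\omega=\lambda^2\nu/r^2$, and define the following functions of $r$.

| | $j=1$ (for $\alpha$) | $j=2$ (for $r$) |
|---|---|---|
| $\sigma_j^2$ | $\lambda^4/r^4$ | $\nu^2\omega$ |
| $b_j$ | $-\nu\lambda^3/r^4$ | $\nu\omega$ |
| $q_j$ | $\nu^2\lambda^4(7r^2+9\nu)/r^8$ | $12\nu^2\omega^2$ |
| $q_j^0$ | $\nu^2\lambda^4(6r^2+2\nu)/r^8$ | $7\nu^2\omega^2$ |
| $w_j$ | $\nu/r$ | $\omega$ |
| $s_j$ | $\frac12\log\nu-r/\lambda$ | $r/\nu$ |

Since $s_1'=r^2/(\nu\lambda^2)$ and $s_2'=\nu^{-2}$, the maps $s_1$ and $s_2$ are increasing bijections of $(0,\infty)$ onto $J_1=(0,\infty)$ and $J_2=(0,1/2)$. For $\gamma\in C^1(J_j)$, define
$$\hat\alpha_\gamma=\hat\alpha\Big(1+\frac{w_1\gamma(s_1)-b_1}{k\hat a}\Big),\qquad \hat r_\gamma=\hat r+\frac{w_2\gamma(s_2)-b_2}{k\hat a^2}, \tag{8}$$
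with all functions evaluated at $\hat r$.

**Theorem 1.** *Suppose that (3) and (4) hold and that $ka_n^3\to0$. For either criterion in (6), the estimators $\hat\alpha$ ($j=1$) and $\hat r$ ($j=2$) satisfy*
$$R_j=\sigma_j^2+\frac{q_j+o(1)}{ka_n^2},$$
*and the corrected estimators (8) satisfy*
$$R_j=\sigma_j^2+\frac{q_j^0+w_j^2\{\gamma^2(s_j)+2\gamma'(s_j)\}+o(1)}{ka_n^2}.$$

Take $\gamma(s)=1/s$ for $j=1$, and $\gamma(s)=4\pi\cot(2\pi s)$ for $j=2$. The coefficients become
$$q_1^*=q_1^0-w_1^2/s_1^2,\qquad q_2^*=(7\nu^2-16\pi^2)\omega^2, \tag{9}$$
and $q_j^*<q_j^0<q_j$ for every $r>0$. So both fits can be improved at every parameter value. For example, when $\beta=2\alpha$ the expansion of $R_1$ changes from $16+4896/(ka_n^2)$ to about $16-1974/(ka_n^2)$.

We now allow arbitrary estimators. Let $Z_1,\dots,Z_k$ be independent with density $p^0(\cdot\,;\alpha,a,r)$, and use $a$ in place of $a_n$ in $R_2$. Fix a sequence $\varepsilon_k$, of either sign, with $k\varepsilon_k^2/\log k\to\infty$ and $k\varepsilon_k^3\to0$. Call a continuous function $q$ on $(0,\infty)$ *attainable for parameter $j$* if some sequence of estimators satisfies
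$$\limsup_{k\to\infty}\ \sup_{(\alpha,\,a/\varepsilon_k,\,r)\in\mathcal K}\big[ka^2\{R_j-\sigma_j^2(r)\}-q(r)\big]\le0$$
for every compact $\mathcal K\subset(0,\infty)^3$. The estimators may be any measurable functions of the $Z_i$, and may depend on $\varepsilon_k$.

**Theorem 2.** *Let $j\in\{1,2\}$, let $q$ be continuous, and define $V$ on $J_j$ by $q=q_j^0+w_j^2V(s_j)$. Then $q$ is attainable for parameter $j$ if and only if*
$$\int_{J_j}\{4\varphi'(s)^2+V(s)\varphi(s)^2\}\,ds\ge0\qquad\text{for all }\varphi\in C_c^\infty(J_j). \tag{10}$$
*Every attainable $q$ is attained by an estimator of the form (8).*

**Corollary 1.** *For $j=1,2$, the function $q_j^*$ is attainable, and no other continuous $q\le q_j^*$ is attainable. The function $q\equiv0$ is not attainable.*

To compare the two fits, put
$$B_0=\frac{\lambda^2}{\nu(1+3r)^2},\qquad \Gamma=\frac{2+3r}{2r}B_0,\qquad B_{PQ}=\frac{G''(0)}rB_0,\qquad B_{FH}=B_{PQ}-\Gamma,$$
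$$K=\frac{2\nu\lambda^2}{r^4}\{(3+r)\Gamma-r\nu\Gamma'\}.$$
We have $K>0$, because $\Gamma'/\Gamma=2/\lambda+3/(2+3r)-1/r-2/\nu-6/(1+3r)<0$.

**Theorem 3.** *Under (3) and (4), each estimator satisfies $R_1(\hat\alpha)=\sigma_1^2+B^2ka_n^4+o(1+ka_n^4)$, with its own constant $B$. Moreover,*
$$R_1(\hat\alpha_{PQ})-R_1(\hat\alpha_{FH})=-Ka_n+(B_{PQ}^2-B_{FH}^2)ka_n^4+o(|a_n|+ka_n^4). \tag{11}$$
*For every Burr or Fréchet distribution, this difference is positive for all large $n$.*

**Remark 1.** If $ka_n^3\to0$, the sign of $d$ alone decides the comparison in (11). The censored likelihood wins when $d>0$. It loses when $d<0$, even if the two-term model is exactly true.

**Remark 2.** Peng & Qi use $k\sim\frac12k^*\log k^*$, where $k^*$ is optimal for the Hill estimator. Then $ka_n^2\asymp(\log n)^{1+2r}$, so Theorems 1 and 3 apply. The relative gain from (9) then decays only logarithmically in $n$.

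**Remark 3.** Theorem 2 concerns the information in the $k$ excesses. It does not cover the external estimators mentioned in Section 1, which use the validity of the tail expansion below the threshold.

**Remark 4.** For $\hat\beta=\hat\alpha(1+\hat r)$, our expansions give $\sqrt kA(n/k)(\hat\beta-\beta)$ the asymptotic variance $\sigma_2^2=\nu^3\lambda^2/r^2$. Theorem 1 of Peng & Qi prints $r^2/(\lambda^2\nu)$, which appears to be a slip. At $\beta=2\alpha$ the two values are $108$ and $1/12$.

## 3. Numerical illustration

The Burr$(\alpha,\beta)$ distribution has $1-F(x)=(1+x^{\beta-\alpha})^{-1/r}$. Here $d=-1/r$, $G(w)=(1-rw)^{-1/r}$ and $G''(0)=1+r$. Hence $B_{PQ}=(1+1/r)B_0$ and $B_{FH}=-B_0/2$.

The Fréchet distribution has $r=1$, $d=-1/2$ and $G''(0)=4/3$. Hence $B_{PQ}=4B_0/3$ and $B_{FH}=-7B_0/6$.

Table 1 covers the six distributions simulated by Peng & Qi. Its last column is $|B_{PQ}/B_{FH}|^{2/(1+4r)}$. By Theorem 3, this is the ratio of the two asymptotic mean squared errors when each is minimized over $k$.

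Table 1: *Constants for the tail index, rounded.*

| Distribution | $r$ | $\sigma_1^2$ | $q_1/\sigma_1^2$ | $q_1^*/\sigma_1^2$ | $B_{PQ}/B_{FH}$ | Ratio |
|---|---|---|---|---|---|---|
| Burr(0.5, 0.7) | 0.4 | 150.1 | 2192 | −1440 | −7 | 4.47 |
| Burr(2, 3) | 0.5 | 81 | 1264 | −775 | −6 | 3.30 |
| Burr(0.5, 1), Burr(2, 4) | 1 | 16 | 306 | −123 | −4 | 1.74 |
| Fréchet(0.5), Fréchet(2) | 1 | 16 | 306 | −123 | −8/7 | 1.05 |

The expansions in Theorem 1 can be numerically accurate only when $ka_n^2$ is large compared with $q_1/\sigma_1^2$. In the simulations of Peng & Qi, $n=1000$ and $ka_n^2<32$. Our results therefore do not contradict their tables, but they show that the ranking observed there is eventually reversed. We make no claim about small samples.

## Appendix

### A. Expansion of the estimators

We first take the $Z_i$ to be independent from (5), with nonrandom parameters. Let $\varepsilon=\varepsilon_k\to0$ with $k\varepsilon^2/\log k\to\infty$, and put $\delta=1/(\varepsilon\sqrt k)$. Use the coordinates
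$$(\alpha,a,r)=(1+\varepsilon x,\ \varepsilon y,\ \rho),\qquad\vartheta=(x,y,\rho)\in\Theta=\mathbb R\times(0,\infty)^2.$$
The true value $\vartheta_0$ ranges over a compact set, and all bounds are uniform over it. Other values of $\alpha$ reduce to $\alpha=1$ on rescaling the $Z_i$.

Call an event *negligible* if its probability is $O(k^{-\ell})$ for every $\ell$. Write $O_L(t_k)$ for a variable that, outside a negligible event, has $L^\ell$ norm $O(|t_k|)$ for every $\ell$. Our estimators lie in $[0,k]$, and $|\varepsilon|,|\delta|\ge k^{-1/2}$. Negligible events therefore do not affect the moment expansions below.

Write $Z_i=Q(\xi_i)$, where the $\xi_i$ are standard exponential and $S(Q(t))=e^{-t}$. Put
$$\mathbb G\psi=k^{-1/2}\sum_{i=1}^k\{\psi(\xi_i)-E\psi(\xi_i)\},\qquad \langle\eta,\bar\eta\rangle=\int_0^\infty\eta\bar\eta\,e^{-t}dt,\qquad \mathcal L\eta(t)=\eta(t)-\int_0^t\eta.$$
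The operator $\mathcal L$ turns a perturbation of the log hazard into a score. Integration by parts gives $E\mathcal L\eta=0$ and $E(\mathcal L\eta\,\mathcal L\bar\eta)=\langle\eta,\bar\eta\rangle$; see Efron & Johnstone (1990). The log hazard of (5) is $\varepsilon\eta_\vartheta+O(\varepsilon^2)$, where
$$\eta_\vartheta=x+yu^\rho,\qquad u=e^{-t}.$$
Hence the normalized score $U=\varepsilon^{-1}\partial_{\vartheta_0}\log p(Z)$ equals $\mathcal L\nabla\eta_{\vartheta_0}(\xi)+O(\varepsilon)$ in $L^2$. Let $I(\vartheta)$ be the Gram matrix of $\nabla\eta_\vartheta$, which is positive definite.

For either criterion in (6), subtract its value at $(\alpha,a)=(1,0)$, multiply by $\delta^2$, and call the result $M(\vartheta)$.

**Lemma 1.** *For either criterion, in every $C^\ell$ norm on a compact subset of $\Theta$,*
$$M(\vartheta)=m(\vartheta,\varepsilon)+\delta\,\mathbb G\psi(\cdot\,;\vartheta,\varepsilon)+O_L(\varepsilon\delta^2). \tag{12}$$
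*Here $m$ and $\psi(t;\cdot)$ are smooth in $(\vartheta,\vartheta_0,\varepsilon)$ for $\varepsilon$ near zero, and the derivatives of $\psi$ grow at most polynomially in $t$. Furthermore,*
$$m(\vartheta,0)=\langle\eta_\vartheta,\eta_{\vartheta_0}\rangle-\tfrac12\|\eta_\vartheta\|^2,\qquad \mathbb G\psi(\cdot\,;\vartheta,0)=\mathbb G\mathcal L\eta_\vartheta,\qquad \partial_{\vartheta_0}m=E(\psi U). \tag{13}$$

*Proof.* For small $\varepsilon$ the hazard of (5) lies in $[1/2,2]$. So $Q$ is smooth in the parameters, with polynomially bounded derivatives, and $Q'=1-\varepsilon\eta_{\vartheta_0}+O(\varepsilon^2)$.

For PQ, take $\psi(t)=\varepsilon^{-1}\{\log p^0_\vartheta(Q(t))+Q(t)\}$ and $m=\varepsilon^{-1}E\psi$. Then (12) holds with no remainder. In both quotients the numerator vanishes at $\varepsilon=0$, so both are smooth. Expanding the logarithm to second order, and using $\int p^0_\vartheta=1$, gives the first two identities in (13). Differentiating under the integral with respect to $p$ gives the third.

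For FH, put $\Phi(u)=u\{h(u)-1\}/\varepsilon$, and let $S_k$ be the empirical survival function of the $\xi_i$. Then
$$M=\frac1{k\varepsilon^2}\sum_{i=1}^k\log h(i/k)-\frac1\varepsilon\int_0^\infty\Phi(S_k(t))Q'(t)\,dt.$$
The variation of $\log h$ is $O(\varepsilon)$. Replacing the sum by an integral therefore costs $O(1/(k\varepsilon))=O(\varepsilon\delta^2)$.

For some $c_1\in(0,1)$ we have $|\Phi'|\le C$ and $|\Phi''(u)|\le Cu^{c_1-1}$. Treating $v\ge u/2$ and $v<u/2$ separately, we get
$$|\Phi(v)-\Phi(u)-\Phi'(u)(v-u)|\le C\min\{u^{c_1-1}(v-u)^2,\ u+v\}.$$
Apply this with $u=e^{-t}$ and $v=S_k(t)$. For $t\le\log k$, Rosenthal's inequality bounds the $L^\ell$ norm of $(v-u)^2$ by $C_\ell u/k$. Over $t>\log k$, the integral of $u+v$ equals $k^{-1}\{1+\sum_i(\xi_i-\log k)^+\}$. The integrated remainder is thus $O_L(1/k)$. The same bounds hold for derivatives in $\vartheta$.

This proves (12), with
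$$m=\varepsilon^{-2}\int_0^1\big[\log h(u)-\{h(u)-1\}Q'(-\log u)\big]du,\qquad \psi(t)=-\int_0^{Q(t)}\Phi'(S(z))\,dz.$$
Expansion in $\varepsilon$ gives $m(\vartheta,0)$, and also $\psi=\mathcal L\eta_\vartheta-\eta_\vartheta(0)$ at $\varepsilon=0$. Finally, $m$ depends on $\vartheta_0$ only through $-\varepsilon^{-1}\int\Phi(S(z))dz$, and $\partial_{\vartheta_0}S(z)=\varepsilon E\{1(Z>z)U\}$. This gives the last identity. ∎

**Lemma 2.** *Outside a negligible event, $m(\vartheta,0)+\delta\mathbb G\mathcal L\eta_\vartheta$ has a unique stationary point $\tilde\vartheta$ near $\vartheta_0$. It has a Taylor expansion in $\delta$ of every order, with $O_L$ remainders. For either criterion,*
$$\hat\vartheta=\tilde\vartheta+\varepsilon\mathbf B+\varepsilon\delta\Lambda+O_L(\varepsilon\delta^2), \tag{14}$$
*where $\mathbf B=\mathbf B(\vartheta_0,\varepsilon)$ is smooth and nonrandom, and $\Lambda=O_L(1)$ has mean zero. Also,*
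$$\operatorname{cov}(\Lambda_{PQ}-\Lambda_{FH},\mathbb GU)=\partial_{\vartheta_0}(\mathbf B_{PQ}-\mathbf B_{FH}). \tag{15}$$

*Proof.* By the Rosenthal and Sobolev inequalities, the $C^\ell$ norms of $\mathbb G\psi$ in $(\vartheta,\varepsilon)$ have bounded moments.

For any $c_0>0$, the event that the $C^2$ norm of $\delta\mathbb G\psi$ exceeds $c_0$ is negligible. To see this, truncate the $\xi_i$ at $\log^2k$ and apply Bernstein's inequality on a grid of mesh $k^{-2}$. The exponent is at least a constant times $\min(\delta^{-2},\sqrt k/\log^Ck)$, which is of larger order than $\log k$. The same conclusion holds for the remainder in (12) by Markov's inequality, since $|\varepsilon|\delta^2\le k^{-1/2}$.

The function $m(\cdot,0)$ has a maximum at $\vartheta_0$, with Hessian $-I(\vartheta_0)$. Choose a small ball around $\vartheta_0$, and then choose $c_0$ small. Outside a negligible event, $M$ is uniformly strongly concave on the ball and has exactly one stationary point there.

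This point is the one we selected. Indeed, by the same Bernstein bound, the left side of (7), divided by $\varepsilon$, is within $c_0$ of $-jx_0+(y_0/\rho_0)\{(1+\rho_0)^{-j}-1\}$. The two second differences of this sequence over $j=0,\dots,3$ have ratio $1+\rho_0$. They determine $\rho_0$, then $y_0$, and then $x_0$ is recovered, all continuously. So the moment estimator is within $O(c_0)$ of $\vartheta_0$, as is the stationary point in the ball. All other stationary points lie outside the ball.

Similarly, for $|\varepsilon'|\le|\varepsilon|$ and $|\delta'|\le|\delta|$, the function $m(\cdot,\varepsilon')+\delta'\mathbb G\psi(\cdot\,;\cdot,\varepsilon')$ has a unique stationary point $\vartheta(\varepsilon',\delta')$ in the ball. Implicit differentiation bounds its derivatives by polynomials in the $C^\ell$ norms of $\mathbb G\psi$. We have $\tilde\vartheta=\vartheta(0,\delta)$, and strong concavity gives $\hat\vartheta=\vartheta(\varepsilon,\delta)+O_L(\varepsilon\delta^2)$.

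The second derivative of $\vartheta(\varepsilon,\delta')-\vartheta(0,\delta')$ in $\delta'$ is $O_L(\varepsilon)$. Taylor's formula therefore gives (14), with
$$\varepsilon\mathbf B=\vartheta(\varepsilon,0)-\vartheta_0,\qquad\varepsilon\Lambda=\partial_{\delta'}\vartheta(\varepsilon,0)-\partial_{\delta'}\vartheta(0,0).$$
Finally,
$$\partial_{\delta'}\vartheta(\varepsilon,0)=-(\nabla^2m)^{-1}\mathbb G\nabla\psi,\qquad \partial_{\vartheta_0}\vartheta(\varepsilon,0)=-(\nabla^2m)^{-1}\partial_{\vartheta_0}\nabla m.$$
The first expression is centred. By (13), its covariance with $\mathbb GU$ is the second. Subtracting these identities for the two criteria gives (15). ∎

### B. Proof of Theorem 1

From now on $\lambda,\nu,\omega$ and the tabulated functions are evaluated at $\rho$. Put
$$\zeta=x+y/\lambda,\qquad\mu=y/\sqrt\omega,\qquad\tau=\tfrac12\log\nu,\qquad e_\tau=\sqrt\omega\,(u^\rho-1/\lambda).$$
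Then $\eta_\vartheta=\zeta+\mu e_\tau$. Direct integration gives
$$\langle1,e_\tau\rangle=0,\qquad\langle e_\tau,e_{\tau'}\rangle=\operatorname{sech}(\tau-\tau').$$
Thus the metric $I$ is $d\zeta^2+d\mu^2+\mu^2d\tau^2$. With $f(\tau)=1/\sinh\tau=\sqrt\nu/\rho$, the two targets are
$$g_1(\vartheta)=x=\zeta-\mu f(\tau),\qquad g_2(\vartheta)=\rho=(e^{2\tau}-1)/2.$$
Their gradients in this metric are the vector fields
$$D_1=\partial_\zeta-f\partial_\mu-(f'/\mu)\partial_\tau,\qquad D_2=(\nu/\mu^2)\partial_\tau.$$

We have $s_1=\tau-\tanh\tau$ and $s_2=(1-e^{-2\tau})/2$. Put
$$C_1=\mu\cosh\tau,\qquad \zeta_1=\zeta-C_1s_1,\qquad C_2=\mu^2,\qquad\zeta_2=\zeta.$$
Then $(\zeta_j,C_j,s_j)$ maps $\Theta$ diffeomorphically onto $\mathbb R\times(0,\infty)\times J_j$. Differentiation gives $D_j\zeta_j=D_jC_j=0$ and $D_js_j=1/C_j$. In these coordinates, therefore,
$$D_j=C_j^{-1}\partial_{s_j},\qquad C_j=y^j/w_j. \tag{16}$$

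We now drop the subscript 0 from the coordinates of the true parameter.

**Lemma 3.** *For $j=1,2$, the error $\Delta_j=g_j(\tilde\vartheta)-g_j(\vartheta_0)$ equals $\delta\,\mathbb G\mathcal LD_j\eta+O_L(\delta^2)$, and*
$$E\Delta_j=\delta^2b_j/y^j+O(\delta^3),\qquad \delta^{-2}E\Delta_j^2=\sigma_j^2/y^{2j-2}+\delta^2q_j/y^{2j}+o(\delta^2).$$

*Proof.* Put $\kappa=\delta/\mu$, $W_*=\mathbb G\mathcal L1$, $W(v)=\mathbb G\mathcal Le_{\tau+v}$ and $W_i=W^{(i)}(0)$. The variable $W_*$ has variance 1 and is uncorrelated with the $W_i$. From $\operatorname{sech}v=1-v^2/2+5v^4/24-\cdots$ we obtain
$$EW_0^2=EW_1^2=1,\qquad EW_0W_2=-1,\qquad EW_2^2=5,\qquad EW_1W_3=-5.$$
Variables with indices of opposite parity are uncorrelated. Third moments are $O(k^{-1/2})=o(\delta)$, and fourth moments are Gaussian up to $O(1/k)$. So we may compute as if all these variables were Gaussian.

We have $\tilde\zeta=\zeta+\delta W_*$. Also, $\tilde\tau-\tau$ is a stationary point of $\operatorname{sech}v+\kappa W(v)$, and $\tilde\mu/\mu$ is the value there. Hence
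$$\tilde\tau-\tau=\kappa W_1+\kappa^2W_1W_2+\kappa^3N+O_L(\delta^4),\qquad N=\tfrac56W_1^3+W_1W_2^2+\tfrac12W_1^2W_3,$$
$$\tilde\mu/\mu=1+\kappa W_0+\tfrac12\kappa^2W_1^2+\tfrac12\kappa^3W_1^2W_2+O_L(\delta^4).$$
Note that $EW_1N=\frac52+5-\frac{15}2=0$.

It follows that $\Delta_1/\delta=W_*-P_1-\kappa P_2-\kappa^2P_3+O_L(\delta^3)$, where, with $\bar f=(f+f'')/2$,
$$P_1=fW_0+f'W_1,\qquad P_2=\bar fW_1^2+f'W_1(W_0+W_2),$$
$$P_3=(\tfrac12f+f'')W_1^2W_2+\tfrac12f''W_0W_1^2+f'(N+W_0W_1W_2)+(\tfrac12f'+\tfrac16f''')W_1^3.$$
Therefore
$$EP_2=\bar f,\qquad EP_2^2=3\bar f^2+4f'^2,\qquad EP_1P_3=f'\bar f'-f\bar f.$$
Since $f'^2=f^2(1+f^2)$ and $\bar f=f+f^3$,
$$E(W_*-P_1)^2=(1+f^2)^2,\qquad EP_2^2+2EP_1P_3=f^2(1+f^2)(7+9f^2).$$
Substituting $f^2=\nu/\rho^2$, $1+f^2=\lambda^2/\rho^2$ and $\kappa=\delta\sqrt\omega/y$ proves the case $j=1$.

For $j=2$,
$$\frac{\Delta_2}{\nu\kappa}=W_1+\kappa(W_1W_2+W_1^2)+\kappa^2(N+2W_1^2W_2+\tfrac23W_1^3)+O_L(\delta^3).$$
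This has mean $\kappa+O(\delta^2)$ and second moment $1+(8+4)\kappa^2+o(\delta^2)$. ∎

**Lemma 4.** *Suppose $k\varepsilon^3\to0$. Let $H\in C^1(\Theta)$ and $\bar H=H+b_j/y^j$. Then, apart from a negligible event,*
$$\delta^{-2}E\{g_j(\hat\vartheta)+\delta^2H(\hat\vartheta)-g_j(\vartheta_0)\}^2=\frac{\sigma_j^2}{y^{2j-2}}+\delta^2\Big(\frac{q_j^0}{y^{2j}}+\bar H^2+2D_j\bar H\Big)+o(\delta^2). \tag{17}$$

*Proof.* The hypothesis says that $\varepsilon=o(\delta^2)$. By (14), and because $E\Delta_j=O(\delta^2)$, replacing $\tilde\vartheta$ by $\hat\vartheta$ changes $E\Delta_j$ by $O(\varepsilon)$ and changes $\delta^{-2}E\Delta_j^2$ by $O(|\varepsilon|+\varepsilon^2/\delta^2)$. Both changes are $o(\delta^2)$.

The second moment matrix of $\hat\vartheta-\vartheta_0$ is $\delta^2I^{-1}+o(\delta^2)$. With $\bar b=b_j/y^j$, the correction therefore adds
$$\delta^2(H^2+2H\bar b+2D_jH)+o(\delta^2)=\delta^2(\bar H^2+2D_j\bar H-\bar b^2-2D_j\bar b)+o(\delta^2).$$
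Now $\bar b=(b_j/w_j)/C_j$, where $b_1/w_1=-\lambda^3/\rho^3$ and $b_2/w_2=\nu$. By (16), $y^{2j}(\bar b^2+2D_j\bar b)$ equals $\nu^2\lambda^4(\rho^2+7\nu)/\rho^8$ for $j=1$ and $5\nu^2\omega^2$ for $j=2$. In both cases this is $q_j-q_j^0$. ∎

*Proof of Theorem 1.* The uncorrected estimators correspond to $H=0$. The estimators (8) correspond to $\bar H=\gamma(s_j)/C_j$, up to an error $O_L(\varepsilon\delta^2)$. For these, (16) gives
$$\bar H^2+2D_j\bar H=w_j^2(\gamma^2+2\gamma')/y^{2j}.$$
So Lemma 4 proves both expansions in model (5), with $a$ in place of $a_n$, uniformly on compact sets of $(\alpha,a/\varepsilon,r)$.

For a fixed $F$, condition on $T$ and take $\varepsilon=a_n$. Then $y=a/a_n=(ncT^{-\alpha}/k)^r$. In the range where (3) holds, $1-F(T)$ is the $(k+1)$th smallest of $n$ uniform variables. Binomial tail bounds show that $y\in[1/2,2]$ outside a negligible event, and that
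$$y=1+O_L(|\varepsilon|+k^{-1/2})=1+O_L(\varepsilon). \tag{18}$$
Since $\varepsilon=o(\delta^2)$, averaging (17) over $T$ completes the proof. ∎

### C. Proofs of Theorem 2 and Corollary 1

*Sufficiency.* Assume (10). A nonzero solution of $4\Psi''=V\Psi$ cannot vanish twice in $J_j$. Otherwise its restriction between two zeros, extended by zero, would minimize the form in (10). It would then solve the equation on all of $J_j$, although it has a corner.

Take solutions that vanish at points tending to the left end of $J_j$ and are positive to the right of those points. Normalize them by $\Psi^2+\Psi'^2=1$ at a fixed point. A subsequence converges to a nonzero, nonnegative solution $\Psi$, which must be positive. Then $\gamma=2\Psi'/\Psi$ is $C^1$ and satisfies $\gamma^2+2\gamma'=V$. By the uniform version of Theorem 1 just proved, (8) attains $q$.

*Necessity.* Fix $\varphi\in C_c^\infty(J_j)$ with $\int\varphi^2=1$. Draw the true parameter $\vartheta$ from a prior under which $\zeta_j$, $C_j$ and $s_j$ are independent. Give $s_j$ the density $\varphi^2$, and give the other two densities that are squares of $C_c^\infty$ functions. The density $\Pi$ of $\vartheta$ has compact support, and $\nabla\log\Pi\in L^2(\Pi)$. Expectations now include the prior.

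We first show that the posterior mean is close to an estimator covered by Lemma 4. Use the PQ criterion, so that the posterior density is proportional to $\Pi\exp(M/\delta^2)$. Put $\Delta=\vartheta-\hat\vartheta$ and $\hat I=-\nabla^2M(\hat\vartheta)$.

Fix a compact box in $\Theta$ whose interior contains the support of $\Pi$. Restrict attention to the event that $\hat\vartheta$ is a stationary point in this box and $\hat I\ge I(\hat\vartheta)/2$. This event depends only on the data $Z$, and its complement is negligible. The $C^4$ norm of $M$ on the box has bounded moments, and $\Delta=O_L(\delta)$. Hence
$$\nabla M(\vartheta)=-\hat I\Delta+\tfrac12\nabla^3M(\hat\vartheta)[\Delta\Delta^\top]+O_L(\delta^3), \tag{19}$$
where the brackets denote contraction in two indices.

Integration by parts in the posterior gives
$$E(\nabla M\mid Z)=-\delta^2E(\nabla\log\Pi\mid Z),$$
$$E(\nabla M\,\Delta^\top\mid Z)=-\delta^2\,\mathrm{Id}-\delta^2E(\nabla\log\Pi\,\Delta^\top\mid Z).$$
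The moment bounds for $\Delta$ are uniform in $\vartheta$, so the last term is $O(\delta^3)$ in $L^2$. By (19), the second identity gives $E(\Delta\Delta^\top\mid Z)=\delta^2\hat I^{-1}+O(\delta^3)$ in $L^2$. The first then gives, in $L^2$,
$$\delta^{-2}E(\Delta\mid Z)=\hat I^{-1}\big\{\tfrac12\nabla^3M(\hat\vartheta)[\hat I^{-1}]+E(\nabla\log\Pi\mid Z)\big\}+O(\delta). \tag{20}$$

By Lemma 1, $\hat I$ and $\nabla^3M(\hat\vartheta)$ converge in every $L^\ell$ to smooth functions of $\vartheta$, and $\hat I^{-1}$ is bounded. Also, $E(\nabla\log\Pi\mid Z)-\nabla\log\Pi(\vartheta)\to0$ in $L^2$. To see this, approximate $\nabla\log\Pi$ in $L^2(\Pi)$ by a bounded Lipschitz function and use $\Delta\to0$. So the $g_j$-component of (20) converges in $L^2$ to $H_0(\vartheta)$, for some fixed $H_0\in L^2(\Pi)$.

Given $c_0>0$, choose $H\in C_c^\infty(\Theta)$ within $c_0$ of $H_0$ in $L^2(\Pi)$. The estimator $g_j(\hat\vartheta)+\delta^2H(\hat\vartheta)$ is then within $(c_0+o(1))\delta^2$ of the posterior mean of $g_j$ in $L^2$. By Pythagoras' theorem, its average squared error exceeds the Bayes risk by at most $(c_0^2+o(1))\delta^4$.

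Its average squared error is given by (17). Integration by parts in $s_j$ shows that, for every such $H$,
$$E(\bar H^2+2D_j\bar H)=E\Big(\bar H^2-\frac{4\bar H\varphi'(s_j)}{C_j\varphi(s_j)}\Big)\ge-4E(C_j^{-2})\int\varphi'^2.$$
As $c_0$ is arbitrary, every sequence of estimators $\hat g$ satisfies
$$\delta^{-2}E(\hat g-g_j)^2\ge E\frac{\sigma_j^2}{y^{2j-2}}+\delta^2\Big\{E\frac{q_j^0}{y^{2j}}-4E(C_j^{-2})\int\varphi'^2\Big\}+o(\delta^2). \tag{21}$$

Now suppose that $q$ is attainable. On the support of $\Pi$ we have $\alpha=1+o(\delta^2)$. So for some estimators the left side of (21) is at most
$$E(\sigma_j^2/y^{2j-2})+\delta^2E(q/y^{2j})+o(\delta^2).$$
By (16) and independence, $E\{(q-q_j^0)/y^{2j}\}=E(C_j^{-2})\int V\varphi^2$. Comparison with (21) gives (10). ∎

*Proof of Corollary 1.* The corrections leading to (9) attain $q_j^*$. For $\chi\in C_c^\infty(\mathbb R)$, put $\varphi_L(s)=\sqrt s\,\chi(L^{-1}\log s)$. Then
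$$\int(4\varphi_L'^2-s^{-2}\varphi_L^2)=\frac4L\int\chi'^2,\qquad\int s^{-2}\varphi_L^2=L\int\chi^2. \tag{22}$$

Suppose $q\le q_1^*$ and $q\ne q_1^*$. Then $V+s^{-2}$ is nonpositive, and is negative on some interval. Taking $\chi(0)=1$ and $L$ large violates (10).

For $j=2$, the same argument applies with $V+16\pi^2$ in place of $V+s^{-2}$. Here we use test functions converging to $\sin2\pi s$ in $H_0^1(0,1/2)$, along which $\int(4\varphi'^2-16\pi^2\varphi^2)\to0$.

Finally let $q\equiv0$. For $j=1$ we have $V\le-6$ on $(0,\infty)$, so a widely dilated test function violates (10). For $j=2$ we have $V=-\frac74(\frac12-s)^{-2}$. By (22), the function $\varphi_L(\frac12-s)$ violates (10) when $\chi\ne0$ is supported in $(-2,-1)$ and $L$ is large. ∎

### D. Proof of Theorem 3

We first identify the $x$-component of $\mathbf B(\vartheta_0,0)$. Take $\vartheta_0=(0,1,r)$. The hazard of (5) is
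$$1+\varepsilon e^{-rz}+\varepsilon^2r^{-1}\{G''(0)-1\}e^{-2rz}+O(\varepsilon^3).$$
With $u=S(z)$ we have $e^{-rz}=u^r(1+\varepsilon-\varepsilon u^r)+O(\varepsilon^2)$. The true log hazard therefore exceeds the working log hazard at $\vartheta_0$ by $\varepsilon^2\Xi+O(\varepsilon^3)$, where
$$\Xi_{PQ}=\frac{G''(0)}ru^{2r},\qquad\Xi_{FH}=u^r+\Big(\frac{G''(0)-1}r-\frac32\Big)u^{2r}.$$

At $\vartheta_0$, the gradients of the two functions $m$ are
$$\varepsilon^{-2}\int(\nabla\log p^0)(p-p^0)\,dz\qquad\text{and}\qquad\varepsilon^{-2}\int_0^1(\nabla\log h)\{1-hQ'(-\log u)\}\,du.$$
Each equals $\varepsilon\langle\nabla\eta,\Xi\rangle+O(\varepsilon^2)$. So $\mathbf B(\vartheta_0,0)=I^{-1}\langle\nabla\eta,\Xi\rangle$, whose $x$-component is $\langle D_1\eta,\Xi\rangle$. By (16),
$$D_1\eta=\frac{\lambda^4}{r^4}-\frac{\nu\lambda^2}{r^4}u^r+\frac{\nu^2\lambda^2}{r^3}u^r\log u.$$
Integration gives $\langle D_1\eta,u^r\rangle=0$ and $\langle D_1\eta,u^{2r}\rangle=B_0$. The $x$-component is thus $B_{PQ}$ or $B_{FH}$.

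By scale equivariance, the stationary point of $m$ has tail index $\alpha\{1+Ba^2+O(a^3)\}$ for any true $(\alpha,a,r)$. At a general $\vartheta_0$, the $x$-component of $\mathbf B(\vartheta_0,0)$ is therefore $y^2B$.

Let $\mathcal E_-$ and $\mathcal E_+$ be the difference and the sum of the normalized errors $(\hat x-x)/\delta$ of PQ and FH. By (14) and Lemma 3,
$$E\mathcal E_-=\frac\varepsilon\delta\{y^2\Gamma+o(1)\},\qquad E\mathcal E_+=\frac\varepsilon\delta\{y^2(B_{PQ}+B_{FH})+o(1)\}+\delta\{2b_1/y+o(1)\}.$$
Moreover, $\mathcal E_--E\mathcal E_-$ is the $x$-component of $\varepsilon(\Lambda_{PQ}-\Lambda_{FH})$, up to $O_L(\varepsilon\delta)$, and
$$\mathcal E_+-E\mathcal E_+=2\mathbb G\mathcal LD_1\eta+O_L(|\varepsilon|+|\delta|).$$
So (15) and (16) give
$$\operatorname{cov}(\mathcal E_-,\mathcal E_+)=2\varepsilon D_1(y^2\Gamma)+o(\varepsilon)=2\varepsilon y\,\frac{\nu\lambda^2}{r^4}(r\nu\Gamma'-2\Gamma)+o(\varepsilon).$$

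When $\alpha=1$, the difference of the risks is $E(\mathcal E_-\mathcal E_+)$. Adding the product of the means to the covariance, and using $\varepsilon^2/\delta^2=k\varepsilon^4$, we obtain
$$E(\mathcal E_-\mathcal E_+)=-K\varepsilon y+(B_{PQ}^2-B_{FH}^2)k\varepsilon^4y^4+o(|\varepsilon|+k\varepsilon^4).$$
In the same way, (14) and Lemma 3 show that each risk is $\sigma_1^2+B^2k\varepsilon^4y^4+o(1+k\varepsilon^4)$. Taking $\varepsilon=a_n$ and averaging over $T$ by (18) proves both expansions.

For the Burr and Fréchet distributions, Section 3 shows that $a_n<0$ and $B_{PQ}^2>B_{FH}^2$. Both leading terms of (11) are then positive. ∎
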